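\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE\bf Risk-Sensitive Optimality of Stochastic Mirror Descent\\ Beyond the Gaussian Case: Time-Varying Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic mirror descent (SMD) extends stochastic gradient descent (SGD) by letting a convex potential decide how accumulated gradients are turned into weights. For Gaussian weights and noise, SGD minimizes an exponential cost of the prediction errors. Azizan and Hassibi stated the analogous result for SMD, with a prior matched to the potential. We solve their estimation problem for every prior with a finite mean and every differentiable convex loss. For square loss, the optimal estimator is exactly SMD with a potential that changes over time. For all smooth losses, we give explicit time-varying potentials whose distance from optimality is bounded uniformly in the horizon. The variation in time is necessary, and the earlier statement does not hold in general. With a fixed strongly convex potential, it holds for all horizons and all small inputs if and only if the potential is quadratic and the loss is symmetric. A fixed potential can even have infinite cost when the optimal cost is finite.
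\end{abstract}

\section{Introduction}

Mirror descent \cite{NY,BT} adapts gradient methods to the geometry of a problem through the choice of a potential function. Several optimality properties of stochastic gradient descent (SGD) have counterparts for stochastic mirror descent (SMD). For instance, the $H^\infty$ optimality of SGD \cite{HSK96} extends to a minimax property of SMD \cite{AH1}. SGD is also risk-sensitive optimal in the Gaussian linear model \cite{HSK96,HSK99}. Azizan and Hassibi \cite{AH} formulated a non-Gaussian version of that problem and stated that SMD solves it. We know of no later solution or correction.

This paper makes three contributions.
\begin{itemize}
\item We find the optimal estimator and its cost with no relation assumed between the prior and a potential (Theorem~\ref{thm:exact}). For square loss, and for the symmetric variant of the problem (Theorem~\ref{thm:ssmd}), it is mirror descent with time-varying potentials.
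\item For every smooth convex loss, we construct an explicit \emph{smoothed SMD} (Theorem~\ref{thm:smooth}). For bounded priors, its cost is within a constant factor of the optimum at every horizon. For strongly log-concave priors, its log-cost is within a factor $1/(1-\kappa)$ of the optimum in every dimension and at every horizon, where $\kappa<1$ is the normalized step size.
\item We determine when the statement in \cite{AH} holds (Theorem~\ref{thm:rigid}), and show that a fixed potential can lose an exponential, or infinite, factor (Theorem~\ref{thm:fail}).
\end{itemize}

Several of our tools come from other work. The change of measure is the reference probability method of risk-sensitive filtering \cite{DM}; filters with non-Gaussian initial conditions are studied in \cite{DC}. It leads to a dynamic program of the kind used in exponential hedging \cite{GH}. For Gaussian increments, Dolinsky and Zhang \cite{DZ} obtain asymptotically optimal hedges from a nonlinear PDE, whereas our bounds are nonasymptotic and allow non-Gaussian noise. Log-Laplace transforms serve as mirror maps in \cite{HEK}. Averaging a terminal potential over future increments is familiar in online learning \cite{RSS,KKW,ZR}. We place this average between a sup-convolution and an inf-convolution, the two operations of Lasry--Lions regularization \cite{LL}, so that a transport inequality \cite{BobL} prevents any error from accumulating. Theorem~\ref{thm:rigid} is similar in spirit to the classification of horizon-independent log-loss predictors in \cite{BGHHK}.

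Section~\ref{sec:back} sets up the model and two lemmas. Section~\ref{sec:main} contains the optimality results and their proofs, Section~\ref{sec:fixed} treats fixed potentials, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

We write $f^*$ for the convex conjugate of $f$, and
\[ D_f(a,b)=f(a)-f(b)-\nabla f(b)^\top(a-b) \]
for its Bregman divergence.

\subsection{The Stochastic Model}

The inputs $x_1,\dots,x_T\in\R^p$ are given, and
\[ y_i=x_i^\top w+v_i,\qquad i=1,\dots,T, \]
with $w,v_1,\dots,v_T$ independent. The noises have density $e^{-\ell}$, where $\ell:\R\to\R$ is convex and differentiable. \emph{Square loss} means $\ell(v)=v^2/2+\mathrm{const}$. We let $\beta\in(0,\infty]$ be the least Lipschitz constant of $\ell'$.

The law of $w$, called the prior, is arbitrary with finite mean $m$. Its log-Laplace transform
\[ \Lambda(s)=\log\E e^{s^\top w}\in(-\infty,\infty] \]
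is convex and lower semicontinuous, and $\Lambda(s)\ge m^\top s$. We call the prior \emph{matched} to a differentiable strictly convex potential $\psi$ on $\R^p$ and a step size $\eta$ if its density is proportional to $e^{-D_\psi(w,w_0)/\eta}$. This is the setting of \cite{AH}.

Throughout, $g$ has the law of $\ell'(v_1)$. Since $(e^{-\ell})'=-\ell'e^{-\ell}$, it is integrable and $\E g=0$. Its support is an interval with $0$ in its interior.

\subsection{SMD with Time-Varying Potentials}

An \emph{estimator} is a sequence $z=(z_i)$ in which $z_i$, the prediction of $x_i^\top w$, is a Borel function of $y_1,\dots,y_{i-1}$. To any estimator we attach the mirror variables
\begin{equation}\label{eq:s}
s_0=0,\qquad s_i=s_{i-1}+x_i\ell'(y_i-z_i).
\end{equation}
\emph{SMD with potentials $\psi_0,\psi_1,\dots$} is the estimator
\begin{equation}\label{eq:smd}
z_i=x_i^\top w_{i-1},\quad w_i\in\argmax_u\{s_i^\top u-\psi_i(u)\}.
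\end{equation}
Equivalently, $w_i\in\partial\psi_i^*(s_i)$. This is the dual averaging form of mirror descent \cite{Nes}. For differentiable potentials it reads
\[ \nabla\psi_i(w_i)=\nabla\psi_{i-1}(w_{i-1})+x_i\ell'(y_i-x_i^\top w_{i-1}). \]
\emph{Ordinary SMD} is the case $\psi_i=D_\psi(\cdot,w_0)/\eta$ for all $i$.

\subsection{The Step-Size Condition}

Let $L_i(w)=\ell(y_i-x_i^\top w)$. The usual condition on the step size is convexity of $\psi-\eta L_i$, understood for every value of $y_i$. When $\Lambda$ and $\beta$ are finite, its counterpart for a general prior is a bound on
\[ \kappa_i=\beta\sup_s x_i^\top\nabla^2\Lambda(s)x_i . \]

\begin{lemma}\label{lem:step}
Let $x_i\ne0$.
\begin{enumerate}
\item[(i)] If $\phi$ is differentiable on $\R^p$ and $\phi-L_i$ is convex, then $\beta<\infty$ and $\phi(w)-\frac\beta2(x_i^\top w)^2$ is convex.
\item[(ii)] Let $\phi$ be closed and convex, with $q=\phi^*$ finite and differentiable. If $\phi(w)-\frac\beta2(x_i^\top w)^2$ is convex, then
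\begin{equation}\label{eq:q}
D_q(h+tx_i,h)\le \frac{t^2}{2\beta}\quad(h\in\R^p,\ t\in\R).
\end{equation}
\item[(iii)] For a matched prior with $\Lambda$ finite, convexity of $\kappa\psi-\eta L_i$ implies $\kappa_i\le\kappa$. If $\psi$ is $1$-strongly convex, then $\nabla^2\Lambda\preceq\eta I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lines orthogonal to $x_i$ need no argument. Let $f(t)=\phi(w+th)$ with $x_i^\top h=1$, and let $\omega(a)=\sup_r[\ell'(r+a)-\ell'(r)]$ for $a>0$. As $y_i$ is arbitrary, $f'(t+a)-f'(t)\ge\omega(a)$. Subdividing improves the right side to $n\omega(a/n)$. For $b>0$ we have $\ell'(r+b)-\ell'(r)\le\lceil bn/a\rceil\omega(a/n)$, so $\liminf_n n\omega(a/n)\ge\beta a$.

(ii) Let $w=\nabla q(h)$. For all $d$,
\[ \phi(w+d)\ge\phi(w)+h^\top d+\tfrac\beta2(x_i^\top d)^2. \]
Insert this in the supremum that defines $q(h+tx_i)$.

(iii) The matrix $\nabla^2\Lambda(s)$ is the covariance of the prior tilted by $e^{s^\top w}$. If a density is $e^{-a(x^\top w)^2/2}$ times a log-concave function, then $\operatorname{Var}(x^\top w)\le1/a$, by Pr\'ekopa's theorem and the Brascamp--Lieb inequality \cite{BL}. Apply this with $a=\beta/\kappa$, using (i), and then with $a=1/\eta$ and $\|x\|=1$.
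\end{proof}

If the inputs span $\R^p$, then by (i) the step-size condition makes $\psi$ strongly convex, so a matched prior has finite $\Lambda$.

\subsection{An Infimum-Convolution Inequality}

The next lemma combines an inequality of Bobkov and Ledoux \cite{BobL} (see also \cite[Prop.~1]{CE}) with the smoothness of $\ell$. We include the proof, which is the monotone transport argument of \cite{Tal,CE}.

\begin{lemma}\label{lem:ic}
Let $\beta<\infty$, and let $F,f$ be continuous functions with $\E|f(g)|<\infty$ and
\[ F(a)\le f(b)+\frac{(a-b)^2}{2\beta}\qquad(a,b\in\R). \]
Then $\log\E e^{F(g)}\le\E f(g)$.
\end{lemma}

\begin{proof}
Put $Z_n=\int_{-n}^ne^{F(\ell'(v))-\ell(v)}dv$. Let $\tau:\R\to(-n,n)$ be the increasing $C^1$ map that carries the density $e^{-\ell}$ to $Z_n^{-1}e^{F\circ\ell'-\ell}$. Writing $\tau=\tau(v)$, we have
\[ \log Z_n=F(\ell'(\tau))-\ell(\tau)+\ell(v)+\log\tau'. \]
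A convex function with $\beta$-Lipschitz derivative satisfies $(\ell'(\tau)-\ell'(v))^2\le2\beta D_\ell(\tau,v)$. Together with $\log\tau'\le\tau'-1$, this gives
\[ \log Z_n\le f(\ell'(v))-\ell'(v)(\tau-v)+(\tau'-1). \]
Multiply by $e^{-\ell(v)}$ and integrate. The last two terms become the derivative of $(\tau-v)e^{-\ell(v)}$, a function that vanishes at $\pm\infty$. Hence $\log Z_n\le\E f(g)$, and we let $n\to\infty$.
\end{proof}

Taking $F(a)=ta$ and $f(b)=tb+\beta t^2/2$ gives $\E e^{tg}\le e^{\beta t^2/2}$. Averaging over $t\sim N(0,\kappa/\beta)$ then gives
\begin{equation}\label{eq:subg}
\E e^{\kappa g^2/(2\beta)}\le(1-\kappa)^{-1/2},\qquad0\le\kappa<1.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{The Risk-Sensitive Optimal Estimator}

The cost of an estimator is
\begin{equation}\label{eq:J}
J(z)=\E\exp\Big(\sum_{i=1}^TD_\ell(y_i-x_i^\top w,\;y_i-z_i)\Big),
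\end{equation}
and $J_*=\inf_zJ(z)$. As usual in risk-sensitive control \cite{Whi}, the expectation is over both the weights and the noise. In \cite{AH} it is written conditionally on the observations. An estimator that minimized the conditional cost for every data record would also minimize $J$, so our counterexamples apply to that reading too.

The classical result is the following.

\begin{theorem}[Hassibi, Sayed and Kailath \cite{HSK96,HSK99}]\label{thm:lms}
For square loss, $w\sim N(w_0,\eta I)$, and $\eta\|x_i\|^2<1$ for all $i$, SGD with step size $\eta$ started at $w_0$ minimizes $J$.
\end{theorem}

Theorem 7 of \cite{AH} asserts the same of ordinary SMD, for a matched prior with $\psi-\eta L_i$ strictly convex. The argument there treats $\int e^{-D_\psi(w,w_T)/\eta}dw$ as a constant, although it depends on the predictions through $w_T$. It also minimizes one term at each time without accounting for the effect of $z_i$ on the others. Both effects are captured by the operator
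\begin{equation}\label{eq:T}
\cT_xV(s)=\inf_{z\in\R}\ \log\E\exp\big(V(s+gx)-zg\big).
\end{equation}
We write $\zeta_xV(s)$ for the minimizer, and set it to $0$ where $\cT_xV(s)=\infty$.

\begin{theorem}[Exact Optimality]\label{thm:exact}
Let $V_T=\Lambda$ and $V_{i-1}=\cT_{x_i}V_i$.
\begin{enumerate}
\item[(i)] For every prior and loss as in Section~\ref{sec:back}, $J_*=e^{V_0(0)}$. If this is finite, the optimal estimator exists, is unique up to null sets, and is given by \eqref{eq:s} with
\[ z_i=\zeta_{x_i}V_i(s_{i-1}). \]
\item[(ii)] If $\Lambda$ and $\beta$ are finite and all $\kappa_i<1$, then
\[ J_*\le\prod_{i=1}^T(1-\kappa_i)^{-1/2}, \]
with equality for a Gaussian prior and square loss.
\item[(iii)] Let $\ell$ be the square loss. Assume the hypothesis of (ii), or that the prior has bounded support. Then each $V_i$ is finite, convex and differentiable, and the optimal estimator is SMD with potentials $\psi_i=V_i^*$.
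\end{enumerate}
\end{theorem}

Thus the mirror variable $s_i\in\R^p$ is all that the optimal estimator needs to remember, whatever the prior and the noise. What changes is the map from $s_i$ to the prediction.

For a prior $N(m,\Sigma)$, put $a=x^\top\Sigma x$ and suppose $a\beta<1$. Substituting $z=x^\top(m+\Sigma s)+b$ in \eqref{eq:T} gives
\begin{equation}\label{eq:gauss}
\begin{aligned}
\cT_x\Lambda(s)&=\Lambda(s)+\min_b\log\E e^{ag^2/2-bg},\\
\zeta_x\Lambda(s)&=x^\top(m+\Sigma s)+b(a),
\end{aligned}
\end{equation}
where $b(a)$ is the minimizing $b$. Every $V_i$ is then $\Lambda$ plus a constant. If $g$ is symmetric, then $b(a)=0$, which recovers Theorem~\ref{thm:lms}.

\subsection{Proof of Theorem \ref{thm:exact}}

We first integrate out $w$, using the cancellation that underlies \cite[Lemma 8]{AH}. Given an estimator, let $\bar\E$ denote expectation under the positive probability density $\prod_ie^{-\ell(y_i-z_i)}$ on $\R^T$. Under this density, $g_i=\ell'(y_i-z_i)$ is a copy of $g$ independent of $y_1,\dots,y_{i-1}$.

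\begin{lemma}\label{lem:change}
For every estimator,
\[ J(z)=\bar\E\exp\Big(\Lambda(s_T)-\sum_{i=1}^Tg_iz_i\Big). \]
\end{lemma}

\begin{proof}
With $u_i=x_i^\top w$, the definition of $D_\ell$ gives
\begin{multline*}
-\ell(y_i-u_i)+D_\ell(y_i-u_i,y_i-z_i)\\
=-\ell(y_i-z_i)+g_i(u_i-z_i).
\end{multline*}
Sum over $i$ and note that $\sum_ig_iu_i=s_T^\top w$. By Tonelli's theorem we may integrate over $w$ first.
\end{proof}

Next we check that the backward recursion is well defined.

\begin{lemma}\label{lem:T}
Let $V:\R^p\to(-\infty,\infty]$ be convex and lower semicontinuous, with $V(s)\ge m^\top s$. Then $\cT_xV$ has the same properties, and
\begin{equation}\label{eq:jensen}
\cT_xV(s)\ge\E V(s+gx)\ge V(s).
\end{equation}
Where $\cT_xV$ is finite, the minimizer $\zeta_xV$ exists, is unique, and is Borel.
\end{lemma}

\begin{proof}
Let $H(s,z)$ be the function minimized in \eqref{eq:T}. It is jointly convex by H\"older's inequality and lower semicontinuous by Fatou's lemma. Also,
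\[ H(s,z)\ge m^\top s+\log\E e^{(m^\top x-z)g}. \]
Since $g$ takes both signs, this tends to $\infty$ as $|z|\to\infty$, locally uniformly in $s$. So the infimum is attained, and it is convex and lower semicontinuous in $s$. Jensen's inequality gives \eqref{eq:jensen}.

The minimizer is unique because $e^{H(s,\cdot)}$ is strictly convex where it is finite. Finally, it is at most $a$ exactly when $\min_{z\le a}H(s,z)=\min_zH(s,z)$, and both sides are lower semicontinuous in $s$.
\end{proof}

To prove (i), fix an estimator and put
\[ M_i=\exp\Big(V_i(s_i)-\sum_{j\le i}g_jz_j\Big). \]
By \eqref{eq:T},
\begin{equation}\label{eq:sub}
\bar\E[M_i\mid y_1,\dots,y_{i-1}]\ge M_{i-1},
\end{equation}
with equality if $z_i=\zeta_{x_i}V_i(s_{i-1})$. Lemma~\ref{lem:change} gives $J(z)=\bar\E M_T\ge e^{V_0(0)}$, and the stated estimator attains this bound. Conversely, if $J(z)=e^{V_0(0)}<\infty$, then almost surely each $M_i$ is finite and \eqref{eq:sub} is an equality. Uniqueness of the minimizer then determines $z_1,\dots,z_T$ in turn.

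For (ii), take $z=x_i^\top\nabla\Lambda(s)$ in \eqref{eq:T}. Since $D_\Lambda(s+gx_i,s)\le\kappa_ig^2/(2\beta)$, inequality \eqref{eq:subg} gives $\cT_{x_i}\Lambda\le\Lambda-\frac12\log(1-\kappa_i)$. The operator $\cT_x$ is monotone and commutes with adding constants, so
\begin{equation}\label{eq:Vbound}
\Lambda\le V_i\le\Lambda-\tfrac12\sum_{j>i}\log(1-\kappa_j).
\end{equation}
Evaluate this at $i=0$ and $s=0$. The case of equality follows from \eqref{eq:gauss}.

Part (iii) is a special case of Theorem~\ref{thm:ssmd} and is proved at the end of Section~\ref{sec:ssmd}. \qed

\subsection{Smoothed SMD}

The exact solution requires $T$ nested minimizations. We now replace them by a single average, and obtain an SMD algorithm for every loss with $\beta<\infty$.

Call a closed convex function $\phi$ a \emph{base potential} if $\inf\phi=0$ and $q=\phi^*$ is finite, differentiable, and satisfies \eqref{eq:q} for all $i$. By Lemma~\ref{lem:step}, one example is $\phi=D_\psi(\cdot,w_0)/\eta$ with $\psi$ strongly convex and all $\psi-\eta L_i$ convex.

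With independent copies $g_j$ of $g$, let $\xi_i=\sum_{j>i}g_jx_j$, and define
\begin{equation}\label{eq:smooth}
\begin{aligned}
W(a)&=\sup_b\{\Lambda(a+b)-q(b)\},\\
W_i(a)&=\E W(a+\xi_i),\\
\psi_i&=\phi+W_i^*.
\end{aligned}
\end{equation}
\emph{Smoothed SMD} is \eqref{eq:smd} with these potentials, and $J_\phi$ denotes its cost. Our benchmark is
\[ B=\E\Lambda(\xi_0). \]

\begin{theorem}[Near-Optimality at Every Horizon]\label{thm:smooth}
Let $\beta<\infty$, let $\phi$ be a base potential, and suppose the $W_i$ are finite. Then
\begin{equation}\label{eq:sandwich}
B\le\log J_*\le\log J_\phi\le\E W(\xi_0).
\end{equation}
The $W_i$ are finite in each of the following cases, where $0<\kappa<1$.
\begin{enumerate}
\item[(a)] If a base potential satisfies $\phi(w)\le R$ almost surely under the prior, then $\log J_\phi\le B+R$. Hence
\[ J_\phi\le e^RJ_*. \]
\item[(b)] If $\nabla^2\Lambda\preceq\eta I$ on $\R^p$ and $\eta\beta\|x_i\|^2\le\kappa$ for all $i$, then $\phi(w)=\frac{\kappa}{2\eta}\|w-m\|^2$ is a base potential, and
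\[ \log J_\phi\le\frac{B}{1-\kappa}\le\frac{\log J_*}{1-\kappa}. \]
\item[(c)] If $\Lambda$ is finite and all $\kappa_i\le\kappa$, then $\phi=\kappa\Lambda^*$ is a base potential, and
\[ \log J_\phi\le(1-\kappa)\,\E\Lambda\Big(\frac{\xi_0}{1-\kappa}\Big). \]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:step}, part (b) covers matched priors with $\psi$ $1$-strongly convex. For square loss, its step-size condition is that of Theorem~\ref{thm:lms}. If the prior is $N(m,\eta I)$, then $\psi_i=\|w-m\|^2/(2\eta)+\mathrm{const}$, and the algorithm is SGD. Part (c) covers matched priors in any geometry, once $\eta$ is at most $\kappa$ times a step size allowed in \cite{AH}.

To illustrate (a), take any prior on the probability simplex, and let $\|x_i\|_\infty\le1$. The function $\phi(w)=\beta\sum_jw^{(j)}\log(pw^{(j)})$ on the simplex has conjugate $\beta\log(\frac1p\sum_je^{h^{(j)}/\beta})$, which satisfies \eqref{eq:q}. The resulting smoothed exponentiated gradient algorithm has $J_\phi\le p^\beta J_*$ for every $T$.

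Two examples show how close the comparisons with $B$ are. First let $p=T=1$, with square loss, $w$ uniform on $\{-1,1\}$, and $\phi(w)=x_1^2w^2/2$. Then $\log J_*=R=x_1^2/2$ and $B\le|x_1|$, so the coefficient of $R$ in $B+R$ cannot be lowered. Second, in the Gaussian model with $\eta\|x_i\|^2=\kappa$, we have $\log J_*/B=\kappa^{-1}\log\frac1{1-\kappa}$. So the factor multiplying $B$ in (b) must be at least $1+\kappa/2$ and must diverge as $\kappa\to1$.

\subsection{Proof of Theorem \ref{thm:smooth}}

Iterating the first inequality of \eqref{eq:jensen} gives $V_0(0)\ge B$, which is the lower bound. For the upper bound, let
\[ G_i(s)=\inf_h\{W_i(s-h)+q(h)\}. \]
The function $W$ is convex, so $W_i\ge W$ by Jensen's inequality. The definition of $W$ then gives $G_i\ge\Lambda$, while $q(0)=0$ gives $G_i\le W_i$. Thus $G_i$ is finite and convex. Its conjugate is $W_i^*+\phi=\psi_i$, so smoothed SMD takes $w_i\in\partial G_i(s_i)$.

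The key point is that a single step loses nothing relative to these functions.

\begin{lemma}\label{lem:key}
For every $s$ and every $u\in\partial G_{i-1}(s)$,
\[ \log\E\exp\big(G_i(s+gx_i)-g\,x_i^\top u\big)\le G_{i-1}(s). \]
\end{lemma}

\begin{proof}
Write $x=x_i$. Given $\epsilon>0$, choose $h$ with
\[ W_{i-1}(s-h)+q(h)\le G_{i-1}(s)+\epsilon, \]
and put $z=x^\top\nabla q(h)$. For all $a,b\in\R$, inequality \eqref{eq:q} gives
\begin{align*}
G_i(s+ax)&\le W_i(s-h+bx)+q(h+(a-b)x)\\
&\le W_i(s-h+bx)+q(h)\\
&\qquad+(a-b)z+\frac{(a-b)^2}{2\beta}.
\end{align*}
Apply Lemma~\ref{lem:ic} with
\begin{align*}
F(a)&=G_i(s+ax)-za,\\
f(b)&=W_i(s-h+bx)+q(h)-zb.
\end{align*}
Here $f$ is convex and $\E f(g)=W_{i-1}(s-h)+q(h)$ is finite. Hence
\begin{equation}\label{eq:eps}
\log\E e^{G_i(s+gx)-zg}\le G_{i-1}(s)+\epsilon.
\end{equation}

It remains to compare $z$ with $x^\top u$. Using $h+tx$ in the infimum that defines $G_{i-1}(s+tx)$, we get
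\[ t\,x^\top u\le G_{i-1}(s+tx)-G_{i-1}(s)\le\epsilon+tz+\frac{t^2}{2\beta} \]
for all $t$. Therefore $(x^\top u-z)^2\le2\epsilon/\beta$. Let $\epsilon\to0$ in \eqref{eq:eps} and use Fatou's lemma.
\end{proof}

The proof also shows that $x_i^\top u$ does not depend on the choice of $u$. It is therefore a directional derivative of $G_{i-1}$, and is Borel in $s$.

By Lemma~\ref{lem:key}, $\exp(G_i(s_i)-\sum_{j\le i}g_jz_j)$ is a supermartingale under $\bar\E$. Lemma~\ref{lem:change} and $G_T\ge\Lambda$ give
\[ \log J_\phi\le G_0(0)\le W_0(0)=\E W(\xi_0), \]
which proves \eqref{eq:sandwich}.

We now bound $W$ in the three cases. Applying \eqref{eq:q} to one summand at a time shows that $\E q(s+c\xi_i)<\infty$ for all $s$ and $c$. So each bound below also shows that the $W_i$ are finite.

(a) By the Fenchel--Young inequality, $b^\top w\le q(b)+R$ almost surely. Hence $\Lambda(a+b)\le\Lambda(a)+q(b)+R$, and $W\le\Lambda+R\le q+2R$.

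(b) Here $q(b)=m^\top b+\frac\eta{2\kappa}\|b\|^2$, which satisfies \eqref{eq:q}. Use $D_\Lambda(a+b,a)\le\frac\eta2\|b\|^2$ and maximize over $b$ to get
\begin{equation}\label{eq:Wb}
W(a)\le\Lambda(a)+\frac{\kappa\,\|\nabla\Lambda(a)-m\|^2}{2\eta(1-\kappa)}.
\end{equation}
The function $\Lambda(a)-m^\top a$ is nonnegative with $\eta$-Lipschitz gradient, so
\[ \|\nabla\Lambda(a)-m\|^2\le2\eta(\Lambda(a)-m^\top a). \]
Thus $W$ has at most quadratic growth. Since $\E\xi_0=0$, we obtain $\E W(\xi_0)\le B/(1-\kappa)$.

(c) Here $q(b)=\kappa\Lambda(b/\kappa)$, so $x_i^\top\nabla^2q\,x_i\le1/\beta$ and \eqref{eq:q} holds. Convexity of $\Lambda$ gives
\[ W(a)\le(1-\kappa)\Lambda\Big(\frac a{1-\kappa}\Big)=\frac{1-\kappa}{\kappa}\,q\Big(\frac{\kappa a}{1-\kappa}\Big). \]
This proves the last case. \qed

\subsection{Symmetric SMD}\label{sec:ssmd}

Azizan and Hassibi also introduced a symmetric SMD (SSMD), suited to likelihoods of Bregman form \cite[Thm.~10]{AH}. For normalized likelihoods of this form, time-varying potentials give exact optimality beyond square loss.

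Let $\nu$ be a probability measure on $\R$, not a point mass, such that $A(u)=\log\int e^{ut}\nu(dt)$ is finite for all $u$. Given $w$, the observations $t_i$ are independent with laws $e^{u_it-A(u_i)}\nu(dt)$, where $u_i=x_i^\top w$. If $t_i=A'(y_i)$, the likelihood is proportional to $e^{-D_A(u_i,y_i)}$, as in \cite{AH}. The cost is
\[ \tilde J(z)=\E\exp\Big(\sum_{i=1}^TD_A(x_i^\top w,z_i)\Big), \]
where $z_i$ depends on $t_1,\dots,t_{i-1}$. SSMD with potentials $\psi_i$ is \eqref{eq:smd} with \eqref{eq:s} replaced by
\begin{equation}\label{eq:ss}
s_0=0,\qquad s_i=s_{i-1}+x_i\big(t_i-A'(z_i)\big).
\end{equation}
Define $\tilde V_T=\Lambda$ and
\begin{align}
U_i(s)&=\log\int e^{\tilde V_i(s+tx_i)}\nu(dt),\nonumber\\
\tilde V_{i-1}(s)&=\inf_\mu\{A^*(\mu)+U_i(s-\mu x_i)\}.\label{eq:Vt}
\end{align}

\begin{theorem}[Exact Optimality of SSMD]\label{thm:ssmd}
Suppose $\Lambda$ and all $U_i$ are finite. Then the minimizer of $\tilde J$, unique up to null sets, is SSMD with potentials
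\[ \psi_{i-1}(w)=\tilde V_{i-1}^*(w)=U_i^*(w)+A(x_i^\top w), \]
and its cost is $e^{\tilde V_0(0)}$. The hypothesis holds if the prior has bounded support, or if $\Lambda$ is finite and $\nu$ has bounded support.
\end{theorem}

This includes logistic regression with any prior having finite $\Lambda$, and Poisson regression with any bounded prior.

\begin{proof}
Suppose $\tilde V_i$ is finite, convex and differentiable, as $\Lambda$ is. Then $U_i$ is convex by H\"older's inequality. It is also differentiable: the integrand is convex and differentiable in $s$, and monotonicity of difference quotients justifies differentiation under the integral.

Fix $s$ and consider the equation
\begin{equation}\label{eq:fix}
z=x_i^\top\nabla U_i\big(s-A'(z)x_i\big).
\end{equation}
Its right side is continuous and nonincreasing in $z$, so it has a unique solution $\hat z$. Put $\hat\mu=A'(\hat z)$. Since $\hat z\in\partial A^*(\hat\mu)$, the point $\hat\mu$ attains the infimum in \eqref{eq:Vt}. Along $\mu=A'(z)$, the derivative of that objective is $A''(z)>0$ times the difference of the two sides of \eqref{eq:fix}. So $\hat z$ is the only minimizing $z$.

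The function $\tilde V_{i-1}$ is thus finite and convex. It lies below the differentiable function $A^*(\hat\mu)+U_i(\cdot-\hat\mu x_i)$ and touches it at $s$. Hence it is differentiable at $s$ with the same gradient, and \eqref{eq:fix} becomes
\[ \hat z=x_i^\top\nabla\tilde V_{i-1}(s). \]
This is the SSMD prediction for the potential $\tilde V_{i-1}^*$. Conjugating \eqref{eq:Vt} gives the stated formula for that potential.

Now take any estimator and put $\mu_i=A'(z_i)$. Then
\[ u_it_i-A(u_i)+D_A(u_i,z_i)=u_i(t_i-\mu_i)+A^*(\mu_i). \]
Integrating out $w$, with $s_i$ as in \eqref{eq:ss}, gives
\[ \tilde J(z)=\int\exp\Big(\Lambda(s_T)+\sum_iA^*(\mu_i)\Big)d\nu^{\otimes T}. \]
Under $\nu^{\otimes T}$, the variables $M_i=\exp(\tilde V_i(s_i)+\sum_{j\le i}A^*(\mu_j))$ satisfy the analogue of \eqref{eq:sub}, with equality exactly when $z_i=x_i^\top\nabla\tilde V_{i-1}(s_{i-1})$. Optimality and uniqueness follow as in Theorem~\ref{thm:exact}.

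Finally, if the prior has bounded support, then $\Lambda$ is Lipschitz, and by induction every $U_i$ and $\tilde V_i$ is finite and Lipschitz. If $\nu$ has bounded support, continuity of $\tilde V_i$ makes $U_i$ finite at each step.
\end{proof}

To deduce Theorem~\ref{thm:exact}(iii), take $\nu=N(0,1)$. Then $A(u)=u^2/2$, $t_i=y_i$ and $\tilde J=J$. The substitution $t=g+z$ in \eqref{eq:T} shows that $\tilde V_i=V_i$. Bounded priors are covered directly. If all $\kappa_i<1$, then \eqref{eq:Vbound} gives $V_i(s+tx_i)\le\kappa_it^2/2+O(1+|t|)$ for each $s$, so $U_i$ is finite.

\section{Results for Fixed Potentials}\label{sec:fixed}

The potentials above depend on the horizon and on the inputs still to come. For exact optimality this cannot be avoided, even by algorithms other than mirror descent.

Call a model \emph{horizon-independent} if, for all $x_1,x_2,x_3$ in some ball about $0$, the first two predictions of the optimal estimator for $T=3$ are optimal for $T=2$.

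\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\beta<\infty$, and let $\Lambda$ be finite with bounded Hessian.
\begin{enumerate}
\item[(i)] The model is horizon-independent if and only if the prior is Gaussian, possibly degenerate.
\item[(ii)] Let the prior be matched to a strongly convex $\psi$. Ordinary SMD is optimal for all horizons and all inputs in some ball about $0$ if and only if $\psi$ is quadratic and $\ell$ is symmetric about some point.
\end{enumerate}
\end{theorem}

In (ii), small inputs satisfy the step-size condition of \cite{AH}, and any finite list of them extends to a persistently exciting sequence. So (ii) falls within the hypotheses of that paper.

\begin{proof}
(i) Gaussian priors are horizon-independent by \eqref{eq:gauss}. For the converse, fix a unit vector $u$ and take $x_j=\delta_ju$ with small $\delta_j>0$. The problem is then scalar, with log-Laplace transform $\lambda(t)=\Lambda(tu)$.

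Fix $\delta_1$ and $\delta_3$, and let $V=\cT_{\delta_3}\lambda$. By \eqref{eq:Vbound}, the convex function $V$ differs from $\lambda$ by a bounded amount, and all the optimal costs are finite. The uniqueness in Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:same}
\zeta_{1/n}V(t)=\zeta_{1/n}\lambda(t)\quad\text{for all large }n,
\end{equation}
for almost every $t$ under the law of $\delta_1g$. These $t$ are dense in an open interval $\mathcal I\ni0$ that does not depend on $\delta_3$.

We claim that $\zeta_\delta V(t)/\delta$ converges to a point of $\partial V(t)$ as $\delta\downarrow0$. By the first-order condition in \eqref{eq:T} and $\E g=0$, this ratio is the zero of the decreasing function
\[ c\mapsto\delta^{-1}\E\big[g\big(e^{V(t+\delta g)-V(t)-c\delta g}-1\big)\big]. \]
We have $|V(t+h)-V(t)|\le C_t(|h|+h^2)$. By \eqref{eq:subg} and dominated convergence, the function above tends pointwise to
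\[ (V'_+(t)-c)\,\E[g^2;g>0]+(V'_-(t)-c)\,\E[g^2;g<0]. \]
This limit is strictly decreasing in $c$ and has its zero in $[V'_-(t),V'_+(t)]$, which proves the claim. In the same way, $\zeta_\delta\lambda(t)/\delta\to\lambda'(t)$.

Hence \eqref{eq:same} gives $\lambda'(t)\in\partial V(t)$ on a dense subset of $\mathcal I$, and by continuity on all of $\mathcal I$. So $\cT_\delta\lambda-\lambda$ is constant on $\mathcal I$ for every small $\delta=\delta_3$.

Now let $r=D_\lambda(t+\delta g,t)$, so that $0\le r\le C\delta^2g^2$. Inequality \eqref{eq:jensen} and the choice $z=\delta\lambda'(t)$ give
\[ \E r\le\cT_\delta\lambda(t)-\lambda(t)\le\E(e^r-1). \]
After division by $\delta^2$, both outer terms tend to $\frac12\lambda''(t)\E g^2$. Thus $\lambda''$ is constant on $\mathcal I$. Being real analytic, $\lambda$ is a polynomial of degree at most two. So $u^\top w$ is Gaussian for every $u$.

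(ii) Ordinary SMD does not use the horizon. By (i), its optimality forces the prior to be Gaussian, and hence $\psi$ to be quadratic. In that case it predicts $x_i^\top(m+\Sigma s_{i-1})$. By \eqref{eq:gauss}, it is optimal for all small inputs exactly when $b(a)=0$ for all small $a\ge0$, that is, when $\E[ge^{ag^2/2}]=0$ for all such $a$. Expanding in $a$, this says that all odd moments of $g$ vanish. Since $g$ has a finite moment generating function, it says that $g$ is symmetric.

If $\ell$ is symmetric about a point, then $g$ is symmetric. For the converse, let $Q$ be the quantile function of $v_1$, and put $k=e^{-\ell\circ Q}=1/Q'$. Then $-k'=\ell'\circ Q$ is the quantile function of $g$. If $g$ is symmetric, then $k'(\alpha)=-k'(1-\alpha)$, so $k(\alpha)=k(1-\alpha)$. Hence $Q(\alpha)+Q(1-\alpha)$ is constant, and $\ell$ is symmetric about a point.
\end{proof}

The loss from keeping the potential fixed can be large, already for a scalar weight.

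\begin{theorem}[Cost of a Fixed Potential]\label{thm:fail}
Let $p=1$, let $\ell$ be the square loss, and let $x_i=x\ne0$ for all $i$.
\begin{enumerate}
\item[(i)] Take $\psi(w)=w^2/2+\log\cosh w$, $\eta=x=1$, $w_0=0$, $T=2$, and the matched prior. Then $\psi-\eta L_i$ is strictly convex and $J_*<\infty$, but ordinary SMD has $J=\infty$.
\item[(ii)] Let the prior have no atoms. Ordinary SMD with any step size, any initial point, and any differentiable strictly convex potential whose derivative is onto $\R$ has $\log J\ge c(T-1)$, with $c>0$ independent of $T$.
\item[(iii)] If the prior has bounded support, then $\log J_*=O(\sqrt T)$. For the prior matched to $\psi(w)=w^2/2+w^4/4$, with $\eta=1$, $w_0=0$ and $0<x<1$,
\[ \log J_*\sim\tfrac34\,\E|g|^{4/3}\,(x^2T)^{2/3}\quad(T\to\infty). \]
Both statements also hold for smoothed SMD with $\phi(w)=x^2w^2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
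(i) The function $\psi-L_i$ is $\log\cosh$ plus an affine function. Consider $z_1=0$ and $z_2=y_1-a(y_1)$ with $|a|<1$. Up to a positive constant, the cost is
\[ \iint\frac{e^{a(w-y)+a^2/2}}{\cosh w}\,dw\,dy=\int\frac{\pi e^{a^2/2-ay}}{\cos(\pi a/2)}\,dy, \]
where $a=a(y)$. This is finite for $a(y)=\frac12\operatorname{sign}y$.

Ordinary SMD has $w_1+\tanh w_1=y$ and $a=\tanh w_1$. For $y>1$ we have $w_1\ge y-1$, so $1-a\le2e^{2-2y}$. Since $\cos(\pi a/2)\le\frac\pi2(1-a)$, the last integrand is at least $e^{y-2}$, and the integral diverges.

(ii) Let $\sigma=(\psi')^{-1}$, which is continuous and strictly increasing, and put
\[ \gamma(u)=\inf_{\theta\in\R}\E\min\{1,(\sigma(\theta+\eta xv_1)-u)^2\}. \]
Passing to a minimizing sequence that converges in $[-\infty,\infty]$ shows that $\gamma(u)>0$ unless $u=\sigma(\pm\infty)$. Hence $\E\gamma(w)>0$. Given $w$ and $y_1,\dots,y_{i-1}$, we have $w_i=\sigma(\theta+\eta xv_i)$ for some number $\theta$. So Jensen's inequality gives
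\[ \log J\ge\frac{x^2}2\sum_{i=1}^{T-1}\E(w-w_i)^2\ge\frac{x^2}2(T-1)\,\E\gamma(w). \]

(iii) Here $\xi_0\sim N(0,x^2T)$. For a bounded prior, $\Lambda$ is Lipschitz, so $B=O(\sqrt T)$ and Theorem~\ref{thm:smooth}(a) applies.

For the quartic potential, Laplace's method gives $\Lambda(s)\sim\frac34|s|^{4/3}$ as $|s|\to\infty$. By dominated convergence, $B$ has the stated asymptotics. Convexity gives $|s\Lambda'(s)|\le\Lambda(2s)$, so $\Lambda'(s)=O(1+|s|^{1/3})$. Theorem~\ref{thm:smooth}(b) applies with $\kappa=x^2$, and \eqref{eq:Wb} gives $\E W(\xi_0)\le B+O(T^{1/3})$. Now use \eqref{eq:sandwich}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For the exponential Bregman cost, the mirror variable of SMD is the right state for every prior and every differentiable convex loss. Outside the Gaussian case, the map from this state to the prediction must change with time. With that change, mirror descent is exactly optimal for square loss and in the symmetric setting, and smoothed SMD is nearly optimal at every horizon for smooth losses.

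Two questions remain. For nonquadratic losses in \eqref{eq:J}, we have not shown that the exact prediction of Theorem~\ref{thm:exact}(i) comes from a convex potential. We have also not studied the cost of evaluating the potentials \eqref{eq:smooth} in high dimension.

\end{document}
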